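# Hadamard spaces with convex half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods of Solodov–Svaiter type on a Hadamard space rest on the hypothesis that the half-spaces defined by Alexandrov angles are convex. We determine the Hadamard spaces that satisfy it. They are exactly those in which each block, that is, each maximal connected piece without cut points, either is isometric to a closed convex subset of a real Hilbert or hyperbolic space, or is planar, meaning that the convex hull of any four of its points embeds topologically in the plane. They are also exactly the Hadamard spaces in which disjoint convex sets can always be separated by complementary convex sets. We assume no smoothness or local compactness, and geodesics may branch or fail to extend.

2020 *Mathematics subject classification.* 53C23, 52A01, 53C24, 90C25

*Key words and phrases.* Hadamard space, half-space, Pasch axiom, axiom of planes, projection method.

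## 1 Introduction

Solodov and Svaiter [18] made the proximal point algorithm on a Hilbert space converge strongly by projecting onto intersections of half-spaces. For distinct points $x,y$ of a Hadamard space $X$, the corresponding *half-space* is
$$H(x,y)=\{x\}\cup\{z\ne x\mid A_x(y,z)\ge\pi/2\},$$
where $A_x$ is the Alexandrov angle. In the tangent space notation of [19], this is $\{z\mid g_x(\log_xz,\log_xy)\le0\}$. We put $H(x,x)=X$. Our starting point is the following result:

**Theorem 1.1** (Sudo [19]). *Let $X$ be a Hadamard space whose half-spaces are convex. Let $f$ be a proper lower semicontinuous convex function on $X$ with a minimiser, let $R_{rf}$ be its resolvents, and let $\inf_nr_n>0$. Then the sequence given by $x_1=u\in X$ and*
$$x_{n+1}=P_{E_n}u,\qquad E_n=H(R_{r_nf}x_n,x_n)\cap H(x_n,u),$$
*converges to the minimiser of $f$ nearest to $u$.*

Convexity of half-spaces is also assumed in [8, 14]. It holds on manifolds of constant nonpositive curvature [12] and fails on $\mathbb H^2\times\mathbb R$; see [8]. In this paper, we find all Hadamard spaces in which it holds.

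A *model space* is a real Hilbert space, or a real hyperbolic space of curvature $\kappa<0$, of any finite or infinite dimension. A *block* of $X$ is a maximal connected subset that has more than one point and stays connected when any one point is removed. A convex set is *planar* if the convex hull of any four of its points is homeomorphic to a subset of $\mathbb R^2$.

**Theorem 1.2.** *For a Hadamard space $X$, the following are equivalent:*

(a) *every half-space is convex;*

(b) *the metric projection onto any segment is monotone along every segment;*

(c) *if $b'\in[a,b]$ and $c'\in[a,c]$, then $[b,c']$ meets $[b',c]$;*

(d) *any two disjoint convex sets are contained in two complementary convex sets;*

(e) *the convex hull of any three points is homeomorphic to a subset of $\mathbb R^2$;*

(f) *every block is planar or is isometric to a closed convex subset of a model space.*

*Under these conditions, if a block does not embed isometrically in a model space, then each of its spaces of directions is an interval, possibly a point, or a circle.*

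Thus the hypothesis of Theorem 1.1 holds for every CAT(0) metric on a disc or a plane, however singular. On a nonplanar block it forces constant curvature.

Condition (b) is property (N) of Espínola and Fernández-León [11]. Condition (c) is the Pasch axiom, and its relation to Kakutani's separation property (d) is classical [10]. Condition (e) is a metric form of Cartan's axiom of planes. The condition $(\overline{Q_4})$ of [1], that all sets $\{z\mid d(z,x)\le d(z,q)\}$ be convex, implies (a): intersect these sets over $q\in\,]x,y]$. Hence it also implies (f).

For Riemannian manifolds, the rigidity in Theorem 1.2 goes back to Cartan [7]; see [13, 20] for related results on Hadamard manifolds. Busemann [4] studied planes in G-spaces, which are locally compact and have extendable, nonbranching geodesics. Under an upper curvature bound, such spaces are manifolds with a continuous Riemannian metric [2]. We have none of these assumptions, and the main difficulty is branching, which can occur at zero angle. In Section 4, we show that under (c) a single branching geodesic makes its whole block planar. In Section 5, we treat the remaining blocks by classical ordered geometry and a regularity argument.

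## 2 Preliminaries

Let $X$ be a CAT(0) space. We write $[x,y]$ for the segment from $x$ to $y$, and $P_C$ for the metric projection onto a nonempty complete convex set $C$. We use the following facts from [3, Chapters II.1–II.3].

- Segments depend continuously on their endpoints, local geodesics are geodesics, and the distance to a complete convex set is a convex function.
- The angle $A_x(p,q)$ is at most the comparison angle. It is continuous in $(p,q)$ and upper semicontinuous in $(x,p,q)$. It equals $\pi$ if and only if $x\in\,]p,q[$.
- The right derivative of $d(p,\cdot)$ at $x\neq p$ along $[x,q]$ is $-\cos A_x(p,q)$. This is the first variation formula.
- The space of directions $D_x$ is the metric quotient of $(X\setminus\{x\},A_x)$. Its completion is CAT(1), and the Euclidean cone over this completion is CAT(0).

By the first variation formula, $H(x,y)=\{z\mid P_{[x,y]}z=x\}$. This set is closed, and it contains $[x,z]$ whenever it contains $z$.

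We write $q*B=\bigcup_{b\in B}[q,b]$, and $T(a,b,c)$ for the convex hull of $a,b,c$. A triple is *nondegenerate* if its three sides have no common point. Four points have a *Radon partition* if they can be divided into two groups whose convex hulls meet.

**Lemma 2.1.** *In a Hadamard space, every simple closed curve lies in a block. Every block $B$ is closed and convex, and $P_Bz\in[z,b]$ for all $z\in X$ and $b\in B$.*

*Proof.* The property of being connected without cut points is preserved by closures, by unions of families with two common points, and by adding an arc whose two endpoints are in the set. Hence a simple closed curve lies in a block, and a block is closed and contains every arc with endpoints in it. Suppose $[z,b]$ first met $B$ at $b'\neq P_Bz$. Then $[b',z]\cup[z,P_Bz]$ would contain an arc meeting $B$ only at its endpoints, which is impossible. □

We also need three known theorems.

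**Theorem 2.2** (Moore [16]). *The quotient of the 2-sphere by a closed equivalence relation with more than one class is a 2-sphere, provided that every class is connected and has connected complement.*

**Theorem 2.3** (Doignon [9], Cantwell–Kay [6]). *Let $\Omega$ be a set with a family of totally ordered subsets, called lines. Suppose that each line is order isomorphic to $\mathbb R$, and that two distinct points lie on exactly one line. Suppose also that for noncollinear $a,b,c$, for $y\in\,]a,b[$ and for $z\in\,]y,c[$, there is $m\in\,]b,c[$ with $z\in\,]a,m[$. If $\Omega$ has dimension at least three, then there is a bijection $\phi$ of $\Omega$ onto a convex subset of a real vector space with $\phi([a,b])=[\phi(a),\phi(b)]$ for all $a,b$.*

Radon's theorem holds in these line spaces [5]. Therefore the dimension is at least three if some four points have no Radon partition.

**Theorem 2.4** (Beltrami; see [4, §15]). *A smooth Riemannian metric on a connected open subset of $\mathbb R^n$ whose geodesics lie on straight lines has constant curvature.*

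## 3 Half-spaces and the Pasch axiom

We call a CAT(0) space satisfying (c) a *Pasch space*, and we call $a$ the *apex* in (c). Completeness is not needed in this section.

**Lemma 3.1.** *In a CAT(0) space, (a) and (b) are equivalent, and they imply (c).*

*Proof.* For a geodesic $\gamma\colon[0,l]\to X$, define $\tau$ by $P_\gamma z=\gamma(\tau(z))$. By convexity of $d(z,\gamma(\cdot))$,
$$\{\tau\le t\}=H(\gamma(t),\gamma(l)),\qquad\{\tau\ge t\}=H(\gamma(t),\gamma(0))$$
for $t\in[0,l]$. These sets are all convex if and only if $\tau$ is monotone along segments. This proves the equivalence.

Assume (b), and suppose that $[b,c']$ and $[b',c]$ are disjoint. Let $\gamma$ be a shortest segment from the first to the second. Then $\tau=0$ on $[b,c']$ and $\tau=l>0$ on $[b',c]$. Monotonicity along $[a,b]$ gives $\tau(a)=l$, while monotonicity along $[a,c]$ gives $\tau(a)=0$. □

**Lemma 3.2.** *In a Pasch space, the following hold.*

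1. *If $b'\in[a,b]$, $c'\in[a,c]$ and $m\in[b,c]$, then $[a,m]$ meets $[b',c']$. In particular, $\{z\mid s\in[a,z]\}$ is convex for all $a,s$.*
2. *If $B$ is convex, so is $a*B$. In particular, $T(a,b,c)=a*[b,c]$, and convex hulls of finite sets are compact.*

*Proof.* By (c) with apex $b$, there is $w\in[a,m]\cap[b',c]$. By (c) with apex $c$, the segment $[a,w]$ meets $[b',c']$. The last assertion of (1) is the case $b'=c'=s$.

For (2), consider the compact set of pairs $(m,z)$ with $m\in[b,c]$ and $z\in[a,m]\cap[b',c']$. It maps onto $[b,c]$ with connected fibres, so it is connected. Its image in $[b',c']$ contains both endpoints. Hence $[b',c']\subset a*[b,c]$, which proves (2). □

**Lemma 3.3.** *A planar CAT(0) space satisfies (b).*

*Proof.* Suppose not. After reversing $\gamma$ if necessary, there are a segment $\sigma=[y,z]$ and $m\in\sigma$ with $\tau(m)>\max\{\tau(y),\tau(z)\}$. Choose $t_1<t_2<t_3$ strictly between these two numbers. Choose $m^-\in\,]y,m[$ and $m^+\in\,]m,z[$ with $\tau>t_3$ on $[m^-,m^+]$.

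Put $o_i=\gamma(t_i)$. Among the points of $[y,m]$ with $\tau=t_i$, let $y_i$ be one nearest to $o_i$. Choose $z_i\in[m,z]$ in the same way. We have $\tau=t_i$ on $[o_i,y_i]\cup[o_i,z_i]$, so this set avoids $m$. It follows that $o_i\notin\sigma$, and that this set meets $\sigma$ only at $y_i,z_i$.

Take $y_i'\in\,]o_i,y_i[$ and $z_i'\in\,]o_i,z_i[$ close to $o_i$. Then $[y_i',z_i']$ misses $\sigma$. It also misses $\gamma$. Indeed, $o_i$ is the point of $\gamma$ nearest to both endpoints, so a common point would give
$$d(y_i',z_i')\ge d(y_i',o_i)+d(o_i,z_i').$$
This would imply $o_i\in[y_i,z_i]\subset\sigma$.

If $y_i',z_i'$ are close enough to $o_i$, the three connected sets
$$]o_i,y_i[\ \cup\ ]o_i,z_i[\ \cup\ [y_i',z_i']\qquad(i=1,2,3)$$
and the three arcs $\gamma([t_1,t_3])$, $[y,m^-]$, $[m^+,z]$ are pairwise disjoint. The closure of each of the first three meets each of the last three. Their union is therefore a finite graph with a $K_{3,3}$ minor. It lies in the convex hull of $\gamma(0),\gamma(l),y,z$, contrary to planarity. □

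**Lemma 3.4.** *In a Pasch space, the convex hull of four points with a Radon partition embeds topologically in $\mathbb R^2$. In particular, (e) holds.*

*Proof.* It suffices to treat points $a,b,c,e$ for which $[a,c]$ meets $[b,e]$, since a triangle is the case $c=e$. Let $\Gamma\colon[0,1]\to X$ traverse $[b,c]$ and then $[c,e]$.

By Lemma 3.2(1), $[u,v]$ meets $[a,c]$ whenever $u\in[b,c]$ and $v\in[c,e]$. By the same lemma, every segment from $[a,u]$ to $[a,v]$ meets $[a,c]$. Hence $K=T(a,b,c)\cup T(a,c,e)$ is convex, and it is the convex hull of the four points. Moreover, if the convex set $\{z\mid k\in[a,z]\}$ contains such $u$ and $v$, then it meets $[a,c]$ and so contains $c$. Thus $\{s\mid k\in[a,\Gamma(s)]\}$ is an interval for each $k\in K$.

Map $[0,1]^2$ onto $K$ by sending $(s,t)$ to the point of $[a,\Gamma(s)]$ at distance $t\,d(a,\Gamma(s))$ from $a$. The fibre over $k\ne a$ is an arc or a point. The fibre over $a$ is the bottom side together with $\Gamma^{-1}(a)\times[0,1]$. No fibre separates the plane. Put the square in a 2-sphere and collapse the fibres. By Theorem 2.2, $K$ is homeomorphic to a proper subset of a 2-sphere. □

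## 4 Branching of geodesics

In this section, $X$ is a Pasch space. We first show that, although geodesics may branch, triangles cannot branch along a curve.

**Lemma 4.1.** *Suppose that $b\notin[q,c]$ and $c\notin[q,b]$. If $B$ and $C$ are segments contained in sufficiently small balls about $b$ and $c$, then $I=(q*B)\cap(q*C)$ is a segment starting at $q$, possibly trivial.*

*Proof.* Put $2\eta=\min\{d(b,[q,c]),d(c,[q,b])\}$, and take balls of radius $\eta/4$. The set $I$ is compact and convex, and its distance from $B\cup C$ is at least $\eta$. Let $h=d(q,\cdot)$, and let $s^*$ maximise $h$ on $I$. We claim the following.

(∗) If $0<\varepsilon<\pi/2$ and $B,C$ have length at most $\eta\sin\varepsilon$, then for every $s\in I$, the function $h$ grows at rate at least $\cos\varepsilon$ along $[s,s^*]$.

Let $s\in I\setminus\{q\}$ and $e\in B$. There is $e'\in B$ with $s\in\,]q,e'[$, and $A_s(e,e')\le\varepsilon$ by comparison. Hence $A_s(q,e)\ge\pi-\varepsilon$. By the first variation formula and convexity, $h$ grows at rate at least $\cos\varepsilon$ along $[s,e]$. The same holds for $e\in C$, and trivially for $s=q$.

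Now choose $b_1\in B$ and $c_1\in C$ with $s^*\in[q,b_1]$ and $s\in[q,c_1]$. By (c), there is $w\in[b_1,s]\cap[s^*,c_1]$. The first segment lies in $q*B$ and the second in $q*C$, so $w\in I$. Since $h$ strictly increases along $[s^*,c_1]$, we have $w=s^*$. Thus $s^*\in[s,b_1]$, which proves (∗).

For the given segments, (∗) applies with $\varepsilon=\pi/6$. For an arbitrarily small $\varepsilon>0$, divide them into finitely many segments $B_i,C_j$ of length at most $\eta\sin\varepsilon$. The compact sets $I_{ij}=(q*B_i)\cap(q*C_j)$ cover $I$. Fix $s\in I$, and let $s'$ maximise $h$ on
$$Z=\{z\in I\mid h(z)-h(s)\ge d(s,z)\cos\varepsilon\}.$$
If $s'\in I_{ij}$, then by (∗) for $B_i,C_j$, a maximiser of $h$ on $I_{ij}$ belongs to $Z$. So $s'$ maximises $h$ on every $I_{ij}$ containing it, and it is a local maximiser on $I$. As $h$ strictly increases along $[s',s^*]$, we get $s'=s^*$.

Letting $\varepsilon\to0$ gives $h(s^*)-h(s)\ge d(s,s^*)$. Therefore $I=[q,s^*]$. □

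**Lemma 4.2.** *If $T(q,x,b)\cap T(q,x,c)$ contains a nondegenerate triple, then $]x,b]$ meets $T(q,x,c)$ or $]x,c]$ meets $T(q,x,b)$.*

*Proof.* Otherwise, Lemma 4.1 applies at every pair in $]x,b]\times\,]x,c]$. Cover this set by countably many products $B\times C$ as in that lemma. We see that $J=T(q,x,b)\cap T(q,x,c)$ is a countable union of segments starting at $q$.

On a segment $[u,v]\subset J$, the convex function $d(q,\cdot)$ then has slope $\pm1$ outside a countable set. Hence $[u,v]\subset[q,u]\cup[q,v]$. So the sides of any triple $u,v,w\in J$ lie in the topological tree $[q,u]\cup[q,v]\cup[q,w]$, and they have a common point. This is a contradiction. □

Fix $x\in X$. Points $p,p'\neq x$ have the same *germ* at $x$ if $[x,p]\cap[x,p']\ne\{x\}$. We denote a point and its germ by the same letter, and write $A=A_x$. Distinct germs may have angle zero. Two germs are *opposite* if their angle is $\pi$. We call $x$ a *branch point* if some germ at $x$ has two distinct opposite germs.

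For nonopposite $p,q$, let $\langle p,q\rangle$ be the set of germs of points of $[p,q]$, or equivalently of $T(x,p,q)\setminus\{x\}$. By Lemma 3.2, it depends only on the germs $p,q$, and each germ occupies an interval of $[p,q]$. Thus $\langle p,q\rangle$ is totally ordered, and for $u,v$ in it, $\langle u,v\rangle$ is the order interval between them.

**Lemma 4.3.** *Germs at $x$ have the following properties.*

1. *If $m\in\langle p,q\rangle$, then $A(p,m)+A(m,q)=A(p,q)$. As $m$ varies, $A(p,m)$ takes every value in $[0,A(p,q)]$.*
2. *If $\langle q,b\rangle\cap\langle q,c\rangle\ne\{q\}$, then $b\in\langle q,c\rangle$ or $c\in\langle q,b\rangle$.*
3. *Let $a,b,c,e$ have pairwise angles less than $\pi/2$. If $b\in\langle a,c\rangle$, $c\in\langle b,e\rangle$ and $b\ne c$, then $b\in\langle a,e\rangle$.*

*Proof.* (1) Take $m\in[p,q]$, and put $\alpha=A(p,m)$ and $\beta=A(m,q)$. Let $p_t\in[x,p]$ and $q_t\in[x,q]$ be at distance $t$ from $x$. The segment $[p_t,q_t]$ meets $[x,m]$, say at distance $st$ from $x$. By comparison,
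$$\frac{d(p_t,q_t)}t\ge|e^{i\alpha}-s|+|s-e^{-i\beta}|\ge2\sin\frac{\min\{\alpha+\beta,\pi\}}2.$$
The left side tends to $2\sin(A(p,q)/2)$ as $t\to0$, and $A(p,q)<\pi$. Hence $\alpha+\beta\le A(p,q)$. The triangle inequality and continuity give the rest.

(2) Let $u\neq q$ be a common germ, represented by a point close to $x$. Apply Lemma 4.2 to the nondegenerate triple $x,q,u$.

(3) Suppose that $b\notin\langle a,e\rangle$. Then $a\ne b$ and $c\ne e$ as germs. By Lemma 3.2(1), for $c_1\in\,]x,c]$ close to $x$, the segment $[a,c_1]$ meets $]x,b]$ at a point $b_1$, and $b_1\to x$ as $c_1\to x$. In the same way, $[e,b_1]$ meets $]x,c]$ at a point $c_2$.

The convex function $h=d(\cdot,T(x,a,e))$ vanishes at $x,a,e$ and is positive at $b_1\ne c_1$. So $h(c_2)\le h(b_1)<h(c_1)$. As $h$ is nondecreasing along $[x,c]$, we get $d(x,c_2)<d(x,c_1)$.

On the other hand, $d(a,\cdot)$ decreases along $[x,c_1]$ when $c_1$ is close to $x$, because $A(a,c)<\pi/2$. Hence $A_{c_1}(x,a)\ge\pi/2$, and $d(x,b_1)\ge d(x,c_1)$. Similarly, $d(x,c_2)\ge d(x,b_1)$. This is a contradiction. □

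Let $U(q,\varepsilon)$ be the set of germs at angle less than $\varepsilon$ from $q$, where $0<\varepsilon\le\pi/4$. By (1) and the convexity of small balls in a CAT(1) space, it contains $\langle p,r\rangle$ whenever it contains $p$ and $r$. Call three germs *collinear* if one lies in the interval spanned by the other two.

Within $U(q,\pi/4)$, if $a\ne b$ and both $a,b,c$ and $a,b,e$ are collinear, then so are $a,c,e$. To check this, assume $c,e\neq a$. Say that $c$ is on the left if $a\in\langle c,b\rangle$, and on the right otherwise.

- If $c,e$ are both on the right, apply (2) at $a$.
- If both are on the left, apply (2) at $b$.
- If $e$ is on the left and $c\in\langle a,b\rangle$, use the order of $\langle e,b\rangle$.
- If $e$ is on the left and $b\in\langle a,c\rangle$, apply (3).

Consequently, two distinct germs of $U(q,\pi/4)$ lie on a unique *line*, consisting of the germs of $U(q,\pi/4)$ collinear with them, and any three germs on a line are collinear.

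We call $x$ *thin* if, for every $q$, any three germs of $U(q,\pi/4)$ are collinear. For the rest of this section, **assume that $X$ has more than one point and no cut points**. Since $X\setminus\{x\}$ is connected, any two germs at $x$ are joined by a finite chain of germs with consecutive angles less than $\pi/4$.

**Lemma 4.4.** *Suppose that $x$ is not thin and $D_x$ has more than one point. Then every $U(q,\varepsilon)$ contains germs $p,r$ such that $q,p,r$ are noncollinear and have positive pairwise angles.*

*Proof.* Call $q$ good if, for some $\varepsilon$, any three germs of $U(q,\varepsilon)$ are collinear. Suppose that $q$ is good. For each $p\ne q$ in $U(q,\pi/4)$, the interval $\langle q,p\rangle$ contains a germ of $U(q,\varepsilon)$ other than $q$. Hence all lines through $q$ coincide. So any three germs of $U(q,\pi/4)$ are collinear, and all of its germs are good. By the chain property, $x$ is thin. Therefore no germ is good.

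By connectedness, choose $p$ with $0<A(q,p)<\varepsilon$. There is $r_0\in U(q,A(q,p)/2)$ off the line through $q,p$. Take $r\in\langle p,r_0\rangle$ at a small positive angle from $p$. □

**Lemma 4.5.** *Every branch point is thin.*

*Proof.* Suppose that $x$ is a branch point and is not thin. Then Lemma 4.4 applies at $x$. We first prove the following claim.

(∗∗) If $b,c$ are opposite to $a$, and some germ is opposite to none of $a,b,c$, then $b=c$.

Suppose that $b\neq c$, and let $W$ be the nonempty set of germs opposite to none of $a,b,c$. It is open for the angle. For $p\in W$, we have $A(a,p)>0$, so there is a point $q\in[a,p]$ whose germ lies in $W\setminus\{p\}$. By (c) with apex $a$, both $[q,b]$ and $[q,c]$ meet $]x,p]$. Thus $p\in\langle q,b\rangle\cap\langle q,c\rangle$. By Lemma 4.3(2) and the order of these intervals,
$$b\in\langle c,p\rangle\quad\text{or}\quad c\in\langle b,p\rangle.$$
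Let $W_1,W_2$ be the sets of $p\in W$ satisfying the respective alternatives. By Lemma 4.3(2), any three germs of the same $W_i$ are collinear.

Take a triple as in Lemma 4.4 inside a ball contained in $W$. Each of its three intervals is infinite, so it contains two germs of one $W_i$. Two of the intervals use the same $i$, so they lie on one line. This contradiction proves (∗∗).

Now let $a$ be a germ with two opposite germs. Follow a chain from $a$ to one of them, and let $b$ be the first germ of the chain that is opposite to $a$. The set $V$ of germs opposite to neither $a$ nor $b$ is then nonempty. By (∗∗), a germ that is nonopposite to some element of $V$ belongs to $V\cup\{a,b\}$.

In particular, $\langle a,p\rangle\setminus\{a\}\subset V$ for $p\in V$. So $V$ contains germs at arbitrarily small angles from $a$, and likewise from $b$. Hence a germ that is nonopposite to $a$ or to $b$ also belongs to $V\cup\{a,b\}$. By the chain property, this set contains all germs. Thus $b$ is the only germ opposite to $a$, a contradiction. □

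**Theorem 4.6.** *A Pasch space with more than one point and no cut points satisfies one of the following:*

(i) *every $D_x$ is an interval or a circle, and the space is planar;*

(ii) *there are no branch points, and some four points have no Radon partition.*

*Proof.* **Case 1: some point $y$ is not thin and has more than one direction.**

Take noncollinear germs $q,p,r$ at $y$ as in Lemma 4.4. No point of $[p,r]$ has germ opposite to $q$, so $y\notin T(q,p,r)$. Any other Radon partition of $y,q,p,r$ would make the three germs collinear. So these four points have no Radon partition.

Suppose that $z$ is a branch point. By Lemma 4.5, $z\ne y$. Apply Lemma 4.4 at $y$ to the germ $z$, and choose three distinct germs $p_1,p_2,p_3$ in the resulting interval $\langle p,r\rangle$. They are distinct from $z$ and not opposite to it, and $z,p_i,p_j$ are noncollinear at $y$ for $i\ne j$.

Write $[z,y]\cap[z,p_i]=[z,w_i]$. Then $w_i\ne y,p_i$. Let $w$ be the point $w_i$ nearest to $y$. It is $z$ or another branch point, so it is thin. At $w$, the germ $p_i$ differs from $y$, since otherwise $[z,p_i]$ would follow $[z,y]$ beyond $w$. It is not opposite to $y$, since otherwise $p_i$ and $z$ would have the same germ at $y$.

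At $w$, choose germs $u_i\in\langle y,p_i\rangle\setminus\{y\}$ in $U(y,\pi/4)$. They are collinear, say $u_2\in\langle u_1,u_3\rangle$. The germ $y$ cannot lie in both $\langle u_1,u_2\rangle$ and $\langle u_2,u_3\rangle$. By thinness, it follows that $u_i\in\langle y,u_j\rangle$ for some $i\ne j$.

Representing $u_i$ by a point close to $w$, we obtain a nondegenerate triple $w,y,u_i$ in $T(w,y,p_i)\cap T(w,y,p_j)$. Lemma 4.2, with $q=w$ and $x=y$, shows that $z,p_i,p_j$ are collinear at $y$. This contradiction proves (ii).

**Case 2: every point is thin or has only one direction.**

By Lemma 4.3(1), each open ball of radius $\pi/4$ in $D_x$ is a uniquely geodesic space in which any three points lie on a geodesic. So it is isometric to an interval. Since $D_x$ is connected, it is an interval or a circle in its length metric. The angle is the minimum of that metric and $\pi$.

By Lemma 3.4, it remains to find a Radon partition of four distinct points $p_1,\dots,p_4$. As in Fagnano's solution of the four-point Fermat problem in the plane, it comes from a minimiser $x$ of $\sum_id(\cdot,p_i)$ on their convex hull.

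No three of the directions from $x$ to the points $p_i\neq x$ lie on an arc of length less than $\pi$. Otherwise, let $\alpha,\beta$ be the consecutive angles, and move from $x$ in the middle direction. The derivative of the sum is at most
$$-1-\cos\alpha-\cos\beta+1<0.$$

If $x$ is none of the $p_i$, number their directions in linear or cyclic order. Then $A_x(p_1,p_3)=A_x(p_2,p_4)=\pi$, so $x\in[p_1,p_3]\cap[p_2,p_4]$.

If, say, $x=p_4$, then $x\in T(p_1,p_2,p_3)$. Otherwise, its projection $x'$ onto that set satisfies $d(x',p_i)<d(x,p_i)$, and so $A_x(x',p_i)<\pi/2$, for $i=1,2,3$. These three directions would lie on an arc of length less than $\pi$. This proves (i). □

## 5 Spaces without branching

We first recover a smooth Riemannian metric from straight geodesics. Identity (5.3) below is a form of Hamel's classical condition. For that condition, and for Beltrami's theorem when a continuous Riemannian metric is given, see [17].

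**Theorem 5.1.** *Let $\Omega$ be a convex subset of a Pasch space. Suppose that it is identified with a nonempty open convex subset of $\mathbb R^n$, $n\ge3$, in such a way that its segments are the straight segments. Then $\Omega$ embeds isometrically in an $n$-dimensional model space.*

*Proof.* On each line, the identification preserves order, so it is a homeomorphism. A metric ball about $x$ is convex and contains $x\pm\varepsilon e_i$ for small $\varepsilon$, where $e_1,\dots,e_n$ is the standard basis. Hence $d$ is continuous for the Euclidean topology.

*Step 1: angles come from continuous inner products.* For nonzero vectors $u,v$, put $\theta_x(u,v)=A_x(x+\varepsilon u,x+\varepsilon v)$ with $\varepsilon>0$ small. By Lemma 4.3(1), $\theta_x$ is additive along great arcs of $S^{n-1}$ shorter than a half-circle. By continuity,
$$\theta_x(u,v)+\theta_x(-u,v)=\pi.\tag{5.1}$$
Both terms are upper semicontinuous in $x$, so both are continuous. Since only opposite rays have angle $\pi$, distinct rays have positive angle.

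Fix $x$, and let $\Phi(u)$ be the function $\cos\theta_x(u,\cdot)$ on $S^{n-1}$. Let $w$ lie on the short arc between independent unit vectors $u,v$. Put $\alpha=\theta_x(u,w)$ and $\beta=\theta_x(w,v)$. In the cone over the directions at $x$, the point in direction $w$ at radius $\sin(\alpha+\beta)$ is the midpoint of the points in directions $u,v$ at radii $2\sin\beta,2\sin\alpha$. The CAT(0) inequality in the cone gives, pointwise,
$$\sin(\alpha+\beta)\Phi(w)\ge\sin\beta\,\Phi(u)+\sin\alpha\,\Phi(v).$$
All three functions are odd by (5.1), so equality holds.

It follows that $E=\mathbb R\,\Phi(S^{n-1})$ is a vector space, and that $\Phi$ induces a bijection between the projective spaces of $\mathbb R^n$ and $E$ which maps lines onto lines. The rule $(\Phi(u),h)\mapsto h(u)$ defines a symmetric bilinear form on $E$. This form is positive definite, because every element of $E$ is a multiple of some $\Phi(u)$.

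By the fundamental theorem of projective geometry and continuity, $\Phi(u)=Mu/\|Mu\|$ for a linear isomorphism $M$. Thus $\theta_x$ is the angle of an inner product $g_x$ on $\mathbb R^n$, whose norm we denote by $|\cdot|_x$. Normalise it by $|e_1|_x=1$. Then
$$|e_i|_x=\frac{\sin\theta_x(e_1,e_1+e_i)}{\sin\theta_x(e_i,e_1+e_i)}\qquad(i\ne1),$$
so $g_x$ is continuous in $x$.

*Step 2: a rescaling of $g$ induces $d$.* Fix $p\ne q$ in $\Omega$ and put $w=q-p$. Integrate the first variation formula with respect to $d$-arclength $s$. For $x$ off the line through $p,q$, we obtain
$$\varphi(x):=d(x,q)-d(x,p)=\int_{[p,q]}\frac{g_z(z-x,w)}{|z-x|_z\,|w|_z}\,ds(z).$$
The right side is smooth in $x$. Differentiating under the integral and using the strict Cauchy–Schwarz inequality, we find $D\varphi_x(w)<0$. Define the nonzero linear form
$$L_x=g_x\Big(\frac{x-q}{|x-q|_x}-\frac{x-p}{|x-p|_x},\ \cdot\ \Big).$$
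The first variation formula at $x$ gives
$$\varphi(x+tv)-\varphi(x)=\Big(\frac{L_x(v)}{|v|_x}+o(1)\Big)d(x,x+tv)\qquad(t\to0+).$$
Hence $D\varphi_x(v)/L_x(v)\ge0$ whenever $L_x(v)\ne0$. So $D\varphi_x=\lambda(x)L_x$, where $\lambda$ is positive and continuous. For these $v$,
$$\lim_{t\to0+}\frac{d(x,x+tv)}t=\lambda(x)|v|_x.\tag{5.2}$$

Two nonzero linear forms are both nonzero at some vector, so $\lambda(x)$ does not depend on $p,q$. For any $x$ and $v\ne0$, we can arrange $L_x(v)\ne0$ by taking $q=x-\varepsilon v$ and $p$ off the line through $x,q$. Thus (5.2) holds for all $x,v$.

Replace $g$ by $\lambda^2g$, and write $F(x,v)=|v|_x$. By (5.2) and the first variation formula, $d$ is $C^1$ off the diagonal, with
$$D_xd(x,y)=F_v(x,x-y),\qquad D_yd(x,y)=F_v(y,y-x).$$
So $d(x,y)$ is the $g$-length of $[x,y]$. No path is shorter, since $d(x,\cdot)$ has unit gradient.

*Step 3: $g$ is smooth.* The last formulas show that both mixed derivatives of $d$ exist and are continuous off the diagonal. They are therefore equal:
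$$F_{vv}(x,v)=F_{vv}(y,v)\qquad\text{for }v=x-y.\tag{5.3}$$
Complete $v$ to a basis $v,w_2,\dots,w_n$ of determinant one. The Gram determinant of $F_{vv}(x,v)$ on $w_2,\dots,w_n$ is $\det g_x/|v|_x^{n+1}$. With $Q_x=(\det g_x)^{-2/(n+1)}g_x$, identity (5.3) thus gives
$$Q_x(x-y,x-y)=Q_y(x-y,x-y).$$
For fixed $y$, the right side is a polynomial in $x$.

Near a given point, we can choose $n(n+1)/2$ fixed points $y_i$ such that evaluation at the vectors $x-y_i$ is an isomorphism on the space of quadratic forms. By Cramer's rule, $Q$ is smooth. Since $\det Q=(\det g)^{(1-n)/(n+1)}$, the metric $g$ is smooth too.

By Theorem 2.4, $g$ has constant curvature $\kappa$, and $\kappa\le0$ because $\Omega$ is CAT(0). As $\Omega$ is simply connected, it has a local isometry into the $n$-dimensional model space of curvature $\kappa$. This map takes geodesics to geodesics, so it preserves distances. □

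**Theorem 5.2.** *A complete Pasch space satisfying Theorem 4.6(ii) is isometric to a closed convex subset of a model space.*

*Proof.* As there are no branch points, the union of two segments with two common points is a segment. Fix four points without a Radon partition. Let $K$ be the convex hull of any finite set containing them. We first construct an intrinsic interior of $K$. For $z\in K$, put
$$E(z)=\{z\}\cup\{y\in K\mid z\in\,]y,y'[\ \text{for some }y'\in K\}.$$

*The set $E(z)$ is convex.* Let $y_1,y_2\in E(z)$ and $y\in[y_1,y_2]$. We may assume $z\notin[y_1,y_2]$, and choose $w_i\in K$ with $z\in\,]y_i,w_i[$. Since $z$ is not a branch point, $z\notin[w_1,w_2]$. By (c) with apex $y_1$, there is $u\in[w_1,y]\cap[z,y_2]$. Then $z\in[u,w_2]\subset y*[w_1,w_2]$, so $y\in E(z)$.

*If $y\in E(z)$, then $E(y)\subset E(z)$.* Let $z\in\,]y,y'[$ and $y\in\,]u,v[$, with all points in $K$. Then $z\in[u,m]$ for some $m\in[v,y']$. If $z\neq m$, we have $u\in E(z)$. If $z=m$, all these points lie on one segment having $z$ in its interior, and again $u\in E(z)$.

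Consequently, $E(z)\supset E(y_1)\cup E(y_2)$ when $z\in\,]y_1,y_2[$. By induction over the generators of $K$, the set $\Omega=\{z\in K\mid E(z)=K\}$ is nonempty. Moreover, $[z,y[\ \subset\Omega$ for $z\in\Omega$ and $y\in K$. Hence $\Omega$ is convex and dense in $K$, and each of its segments extends within $\Omega$ at both ends.

The maximal geodesics of $\Omega$ satisfy the hypotheses of Theorem 2.3; the last axiom follows from Lemma 3.2(2) and the uniqueness of lines. Having a Radon partition is a closed condition on quadruples, so some four points of $\Omega$ have none. We may thus regard $\Omega$ as a convex subset of a real vector space.

Consider its section by the affine span of these four points and finitely many others in $\Omega$. The section has dimension at least three, and it is open in that span because segments extend. By Theorem 5.1, it embeds in a model space. The curvature $\kappa$ is the same for all such sections, as they share a tetrahedron. Rescale so that $\kappa\in\{0,-1\}$, and put
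$$k_o(x,y)=\begin{cases}\tfrac12\big(d(o,x)^2+d(o,y)^2-d(x,y)^2\big)&(\kappa=0);\\ \cosh d(o,x)\cosh d(o,y)-\cosh d(x,y)&(\kappa=-1).\end{cases}$$
These kernels are positive semidefinite on $\Omega$, and by continuity on $K$. Write $k_o(x,y)=\langle\psi(x),\psi(y)\rangle$ in a Hilbert space. Then $\psi$, or $x\mapsto(\cosh d(o,x),\psi(x))$ in the hyperboloid model, embeds $K$ isometrically.

All choices of $K$ contain the tetrahedron fixed at the start, so $\kappa$ does not depend on $K$. Hence $k_o$ is positive semidefinite on the whole space, and the same formula embeds the whole space. The image is convex and complete. □

## 6 The characterisation theorem

*Proof of Theorem 1.2.* Lemma 3.1 gives (a) ⇔ (b) ⇒ (c).

(c) ⇔ (d). Assume (c). By Zorn's lemma, enlarge two disjoint nonempty convex sets to a maximal such pair $C,D$. Suppose that $a\notin C\cup D$. By Lemma 3.2(2) and maximality, there are $c_1,c_2\in C$ and $d_1,d_2\in D$ with $d_1\in[a,c_1]$ and $c_2\in[a,d_2]$. Then $[c_1,c_2]$ meets $[d_1,d_2]$, a contradiction. Conversely, if complementary convex sets contained $[b,c']$ and $[b',c]$, neither could contain $a$.

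(c) ⇔ (e). One direction is Lemma 3.4. For the other, apply Lemmas 3.3 and 3.1 to the planar CAT(0) space $T(a,b,c)$.

(c) ⇒ (f). Each block is a complete Pasch space without cut points. Theorems 4.6 and 5.2 give (f), and also the last assertion of the theorem.

(f) ⇒ (a). Each block satisfies (a), either by Lemmas 3.3 and 3.1 or because half-spaces of model spaces are convex. Suppose that $H=H(x,y)$ is not convex. Since $H$ is closed, some nontrivial segment $[z_1,z_2]$ meets it exactly in its endpoints. Fix $m\in\,]z_1,z_2[$.

The set $[z_1,x]\cup[x,z_2]\subset H$ contains an arc from $z_1$ to $z_2$. So $[z_1,z_2]$ lies on a simple closed curve, and hence in a block $B$. If $x\notin B$, then by Lemma 2.1, $m$ and $z_1$ have the same germ at $x$, which gives $m\in H$. Thus $x\in B$.

Put $y'=P_By$. If $y'=x$, then $x\in[y,m]$, which again gives $m\in H$. Otherwise $y'\in\,]x,y]$, so $H\cap B=H(x,y')\cap B$ is a half-space of $B$. It is convex, so it contains $m$. This contradiction completes the proof. □

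We finally return to the iteration of Theorem 1.1.

**Corollary 6.1.** *On a Hadamard space $X$, the iteration of Theorem 1.1 produces nonempty closed convex sets $E_n$ for all admissible $f$, $u$ and $\{r_n\}$ if and only if $X$ satisfies (f).*

*Proof.* Sufficiency follows from Theorem 1.2 and [19]. For necessity, take $x\ne y$, and put $u=y$, $r_n=1$ and $f=l\,d(\cdot,x)$, where $l=d(x,y)$. With $t=d(z,x)$, we have
$$f(z)+\tfrac12d(z,y)^2\ge lt+\tfrac12(l-t)^2=\tfrac12(l^2+t^2).$$
Hence $R_fy=x$, and $E_1=H(x,y)$. So (a) holds. □

**Corollary 6.2.** *Let $X$ be a locally compact, geodesically complete Hadamard space with more than one point and no cut points. Its half-spaces are convex if and only if it is homeomorphic to $\mathbb R^2$ or isometric to a model space of finite dimension at least three.*

*Proof.* Sufficiency follows from (f). Conversely, assume (a). A geodesically complete closed convex subset of a model space is itself a model space. Here its dimension is finite by local compactness, and at least two because there are no cut points.

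In the remaining case, every $D_x$ is an interval or a circle. It is compact and locally geodesically complete [15, §2.3], and it has more than one point, so it is a circle. A locally compact CAT(0) space all of whose spaces of directions are circles is a topological surface [15, Theorem 1.1 and Lemma 3.5]. Being contractible, $X$ is homeomorphic to $\mathbb R^2$. □

## References

[1] B. Ahmadi Kakavandi, *Weak topologies in complete CAT(0) metric spaces*, Proc. Amer. Math. Soc. **141** (2013), 1029–1039.

[2] V. N. Berestovskii, *Busemann spaces with upper-bounded Aleksandrov curvature*, St. Petersburg Math. J. **14** (2003), 713–723.

[3] M. R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature*, Springer-Verlag, Berlin, 1999.

[4] H. Busemann, *The geometry of geodesics*, Academic Press, New York, 1955.

[5] J. Cantwell, *Geometric convexity. I*, Bull. Inst. Math. Acad. Sinica **2** (1974), 289–307.

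[6] J. Cantwell and D. C. Kay, *Geometric convexity. III: Embedding*, Trans. Amer. Math. Soc. **246** (1978), 211–230.

[7] É. Cartan, *Leçons sur la géométrie des espaces de Riemann*, Gauthier-Villars, Paris, 1928.

[8] P. Chaipunya, *On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers*, arXiv:2610.25080.

[9] J.-P. Doignon, *Caractérisations d'espaces de Pasch–Peano*, Acad. Roy. Belg. Bull. Cl. Sci. **62** (1976), 679–699.

[10] J. W. Ellis, *A general set-separation theorem*, Duke Math. J. **19** (1952), 417–421.

[11] R. Espínola and A. Fernández-León, *CAT(k)-spaces, weak convergence and fixed points*, J. Math. Anal. Appl. **353** (2009), 410–427.

[12] O. P. Ferreira, L. R. Lucambio Pérez, and S. Z. Németh, *Singularities of monotone vector fields and an extragradient-type algorithm*, J. Global Optim. **31** (2005), 133–151.

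[13] A. Kristály, C. Li, G. López-Acedo, and A. Nicolae, *What do 'convexities' imply on Hadamard manifolds?*, J. Optim. Theory Appl. **170** (2016), 1068–1074.

[14] M. S. Louzeiro, R. Serra, and S. Vieira, *Inexact proximal method on Hadamard manifolds*, arXiv:2611.26873.

[15] A. Lytchak and K. Nagano, *Topological regularity of spaces with an upper curvature bound*, J. Eur. Math. Soc. **24** (2022), 137–165; numbering as in arXiv:1809.06183.

[16] R. L. Moore, *Concerning upper semi-continuous collections of continua*, Trans. Amer. Math. Soc. **27** (1925), 416–428.

[17] A. V. Pogorelov, *Hilbert's fourth problem*, Winston & Sons, Washington, 1979.

[18] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.

[19] S. Sudo, *The Solodov–Svaiter type proximal point algorithm for a convex function on a Hadamard space*.

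[20] *Star-kernel convexity and curvature rigidity on Hadamard manifolds*, preprint, arXiv:2612.16285.
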